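\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\def\ci{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kf}{k_{\rightarrow}}
\newcommand{\kr}{k_{\leftarrow}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Entropic Causal Inference by Cardinality:\\ Exact and Robust Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the direction of a discrete causal model $Y=f(X,E)$ can be recovered by comparing how many exogenous states the two directions require. Kocaoglu, Dimakis, Vishwanath and Hassibi proved that for a generic $f$ on $n$ states, and random distributions of $X$ and $E$, a reverse model that reproduces the joint distribution exactly needs at least $n(n-1)$ states. We strengthen this theorem in three ways. First, we find the exact number of states for every function, every exogenous distribution and almost every distribution of the cause. Second, we make the theorem robust. In the original setting, when $E$ has polynomially many states, with high probability every reverse model with $k\le n^2/24$ states misses the joint distribution by at least $n^{-O((1+k/n)^2)}$. For a uniformly random $f$ with $\theta$ exogenous states, $Cn\le\theta\le cn^2$, we prove matching bounds: the best reverse model with $\theta$ states has error $n^{-\Theta(\theta/n)}$. Ruling out such models therefore takes $n^{\Theta(\theta/n)}$ samples, which is polynomial exactly when $\theta=O(n)$. Third, although minimizing cardinality is NP hard, the direction in the original theorem can be computed in polynomial time from polynomially many bits of the joint distribution.
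\end{abstract}

\section{Introduction}

A structural causal model writes each observed variable as a function of its causes and of an unobserved exogenous variable \cite{Pearl}. Conditional independence tests recover part of the causal graph from observational data \cite{Spirtes}, but they say nothing about the direction between just two dependent variables. Without interventions, one must restrict the model. Additive noise models restrict the form of the function \cite{Shimizu,Hoyer,Peters}, and so rely on the numerical values of the variables.

Entropic causal inference, introduced by Kocaoglu et al.\ \cite{KDVH}, leaves the function free and asks that the exogenous variable have small R\'enyi entropy. Their identifiability theorem concerns $H_0$, the logarithm of the number of states. Let $X,Y$ have $n$ states and let $Y=f(X,E)$ with $E\ci X$. They call $f$ \emph{generic} if, for each $y$, the sets $\{l:f(x,l)=y\}$ are nonempty and are distinct for distinct $x$. Theorem 1 of \cite{KDVH} states that if $f$ is generic and the distributions of $X$ and $E$ are drawn uniformly from their simplices, then almost surely every model $X=g(Y,\tilde E)$, $\tilde E\ci Y$, uses at least $n(n-1)$ exogenous states.

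This does not exclude a small reverse model that fits almost perfectly. The authors of \cite{KDVH} regarded $H_0$ as not robust to noise, proved that minimizing it is NP hard, and turned to Shannon entropy. Later identifiability results follow that route. For uniformly random $f$ and a sufficiently spread out cause, Compton et al.\ proved identifiability when $H(E)=O(1)$, with polynomial sample bounds \cite{Compton20}. They then reached $H(E)=o(\log\log n)$ and larger graphs \cite{Compton22}, where they point out that the cardinality theorem needs the exact joint distribution. On the computational side, the associated coupling problem has good approximation algorithms for Shannon entropy \cite{CGV,Li} and for every fixed positive rational R\'enyi order, while order zero has a constant hardness gap \cite{Wang}.

The closest earlier result is thus Theorem 1 of \cite{KDVH} itself, of which we know no later improvement. The closest finite-sample result is that of \cite{Compton20}. It allows any number of exogenous states but needs bounded entropy and a random function. Ours restricts the number of states, but covers every generic function and allows $H(E)$ up to $2\log n-O(1)$.

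\subsection{Our contributions}

We determine the number of exogenous states needed in the wrong direction, and how well a model with fewer states can fit. The second question is the harder one. The reverse conditional distributions have about $n^2$ entries, but the distribution of the cause supplies only $n-1$ random parameters, and these must defeat $n^{nk}$ reverse functions at once. Our results are the following.

\begin{itemize}
\item We give the exact minimum cardinality in both directions, with no condition on $f$ or on the alphabet sizes (Theorem \ref{thm:exact}). The reverse formula holds for every distribution of $E$.
\item We bound from below the error of every reverse model with too few states (Theorem \ref{thm:robust}). For every generic $f$ with $O(n)$ exogenous states, polynomially many samples then identify the direction.
\item For random $f$ with $\theta$ exogenous states, we show that the error is $n^{-\Theta(\theta/n)}$, even if the reverse model may use any fixed multiple of $\theta$ states (Theorem \ref{thm:sharp}). This gives upper and lower bounds on the number of samples that match up to the constant in the exponent (Corollary \ref{cor:samples}).
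\item We show that the direction can be computed in polynomial time from polynomially many bits of the distribution (Proposition \ref{prop:lll}).
\end{itemize}

We build on two ideas from \cite{KDVH}: a small reverse model forces a linear relation among conditional probabilities, and clearing denominators turns this relation into a polynomial equation. Bounding integer relations away from zero at random points of a manifold is the theme of metric Diophantine approximation \cite{KM}, and measuring a rational subspace by the volume of an integer basis follows Schmidt \cite{Schmidt}. Passing to a submatrix, so that few random parameters can pay for a union bound, is in the spirit of Goldreich and Tal \cite{GT}. The published theorems that we use are stated in Appendix \ref{app:tools}.

\subsection{Background and Notation}

Let $X\in[n]$, $Y\in[m]$ and $E\in[\theta]$ have distributions $p$, $q$ and $e$, where $n,m\ge2$. States of probability zero are discarded. We write $P$ for the joint distribution of $(X,Y)$ and put
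\[
W_{yx}=\PP(Y=y\mid X=x),\qquad Q_{yx}=\PP(X=x\mid Y=y)=\frac{p_xW_{yx}}{q_y}.
\]
Row $y$ of $W$ is $w_y$, so $q_y=\ip{w_y}{p}$, and it has $d_y$ nonzero entries. A \emph{cell} is a pair $(y,x)$, and $S$ is the set of cells with $W_{yx}>0$. We also view $W$ and $Q$ as vectors indexed by cells. When we call $p$ or $e$ \emph{random}, we mean that it is drawn uniformly from its simplex, independently of everything else.

A function $f$ defines a $0,1$ matrix $M_f$, whose entry in row $(y,x)$ and column $l$ is $1$ when $f(x,l)=y$. This is the block partition matrix of \cite{KDVH}, and $W=M_fe$. A reverse function $g:[m]\times[k]\to[n]$ defines $\tilde M_g$ in the same way, with a $1$ when $g(y,l)=x$.

Let $\kf$ and $\kr$ be the least numbers of exogenous states in models $Y=f(X,E)$ and $X=g(Y,\tilde E)$ that induce $P$. Let $\Delta_k$ be the $\ell_1$ distance from $P$ to the set of all joint distributions induced by reverse models with at most $k$ exogenous states. The approximating model may change the distribution of $Y$. This set is compact, so $\Delta_k>0$ exactly when $k<\kr$. Taking marginals does not increase $\ell_1$ distance, so by the triangle inequality
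\begin{equation}\label{eq:basic}
\Delta_k\le\epsilon\quad\Longrightarrow\quad \sum_{y,x}q_y\,\bigl|Q_{yx}-(\tilde M_g\tilde e)_{yx}\bigr|\le2\epsilon\quad\text{for some $g$ and some $\tilde e\in\R^k$.}
\end{equation}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Logarithms are in base $2$.

\section{Exact Causal Models with Minimum Cardinality}

We first assume that $P$ is known exactly. Here and in the next section, the longer proofs are in the Appendix.

\begin{theorem}[\textbf{Exact Cardinality}]\label{thm:exact}
\leavevmode
\begin{enumerate}
\item[(a)] Fix any $W$. Let $\mathcal Y_0$ contain one index from each class of mutually proportional rows. For almost every $p$,
\[
\kr=1+\sum_{y\in\mathcal Y_0}(d_y-1).
\]
\item[(b)] Fix any $f$. For almost every $e$ and every positive $p$, $\kf=\rank M_f$.
\end{enumerate}
\end{theorem}

The formula covers the two non-generic examples in the appendix of \cite{KDVH}. In the first, all rows are proportional and $\kr=3$. In the second, $(d_1,d_2)=(2,1)$ and $\kr=2$. Proportional rows are values of $Y$ that carry the same information about $X$, and from now on we exclude them.

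\begin{definition}[\textbf{Non-degeneracy and Separation}]
A function $f$ is \emph{non-degenerate} if any two rows of $W=M_fe$ have a $2\times2$ minor that is a nonzero polynomial in $e$. A matrix $W$ is \emph{$\gamma$-separated} if its nonzero entries are at least $\gamma$ and $\dist(w_y,\R w_{y'})\ge\gamma$ for all $y\ne y'$.
\end{definition}

\begin{lemma}\label{lem:separated}
A generic function is non-degenerate. If $f$ is non-degenerate, $e$ is random and $0<\delta<1$, then with probability at least $1-\delta$ the matrix $W$ is $\gamma$-separated for $\gamma=\delta^2/(150m^4\theta^4)$.
\end{lemma}

The inference rule of \cite[Proposition 1]{KDVH} compares $n+\kf$ with $m+\kr$. We can now say exactly when it succeeds.

\begin{corollary}\label{cor:rule}
Let $f$ be non-degenerate and let $p,e$ be random. With probability $1$,
\[
(m+\kr)-(n+\kf)=|S|-n+1-\rank M_f\ \ge\ 0 .
\]
So the rule never prefers the wrong direction, and it prefers the true one if and only if $\rank M_f\le|S|-n$. If $f$ is generic, then $\kr=m(n-1)+1$.
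\end{corollary}
\begin{proof}
Almost surely no two rows are proportional, so Theorem \ref{thm:exact} gives $\kr=|S|-m+1$ and $\kf=\rank M_f$. The matrix $W$ lies in a product of simplices of total dimension $|S|-n$ whose vertices are deterministic maps. Hence $\kf\le|S|-n+1$ by Carath\'eodory's theorem. A generic $f$ has $|S|=mn$.
\end{proof}

\section{Approximate Causal Models with Small Cardinality}

Data determine $P$ only up to some error. A reverse model with $k$ states can be excluded only if that error is small compared with $\Delta_k$, so we need to know how large $\Delta_k$ is.

\subsection{Robust identifiability for \texorpdfstring{$H_0$}{H0} entropy}

In the next theorem only the distribution of the cause is random.

\begin{theorem}[\textbf{Robust Identifiability}]\label{thm:robust}
There is an absolute constant $C$ with the following property. Let $0<\gamma,\delta<1$, let $W$ be $\gamma$-separated, and let $p$ be random.
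\begin{enumerate}
\item[(a)] Suppose that some $t$ rows of $W$ have at least $d$ nonzero entries each, where $2\le t\le d/4$. If $k\le td/3$, then with probability at least $1-\delta$,
\[
\Delta_k\ge n^{-Ct^2}(\gamma\delta)^{Ct}.
\]
\item[(b)] With probability at least $1-\delta$, for all $1\le k\le|S|-m$,
\[
\Delta_k\ge (nm)^{-Cm|S|^2}(\gamma\delta)^{Cm}.
\]
\end{enumerate}
\end{theorem}

Part (b) covers every $k<\kr$. It shows that polynomially many bits of $P$ already exclude all smaller reverse models. Part (a) is much stronger in its range.

\begin{corollary}\label{cor:generic}
Let $m=n\ge8$, let $f$ be generic, let $p,e$ be random, and let $k\le n^2/24$. With probability at least $1-2/n$,
\[
\Delta_k\ge(n\theta)^{-O((1+k/n)^2)}.
\]
\end{corollary}
\begin{proof}
Use Lemma \ref{lem:separated} and Theorem \ref{thm:robust}(a) with $\delta=1/n$, $d=n$ and $t=\max\{2,\lceil3k/n\rceil\}$.
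\end{proof}

To prove part (a), we keep only $t$ values of $Y$ and freeze their probabilities. Then $Q$ becomes a linear function of $p$, and each $p_x$ moves its own block of cells. A reverse function confines $Q$ to a subspace spanned by short integer vectors. We show that such a subspace is transverse to at least $d/3$ of these motions simultaneously (Lemma \ref{lem:transverse}). The probability of coming within $\epsilon$ of it therefore scales as $\epsilon^{d/3}$, which is small enough for a union bound over reverse functions.

\subsection{The sharp exponent for random functions}

We now draw $f$ uniformly at random, as in Conjecture 1 of \cite{KDVH} and in \cite{Compton20,Compton22}. For reverse models of size comparable to the true one, the right exponent is linear in $\theta/n$.

\begin{theorem}[\textbf{Sharp Robustness}]\label{thm:sharp}
Let $f$ be uniform among all maps $[n]\times[\theta]\to[n]$, and let $p,e$ be random.
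\begin{enumerate}
\item[(a)] For every integer $K\ge1$ there are $c_K,C_K>0$ such that, if $n\le\theta\le c_Kn^2$, then with probability $1-O_K(1/n)$,
\[
\Delta_{K\theta}\ge n^{-C_K\theta/n}.
\]
\item[(b)] There are absolute constants $c_0,C_0>0$ such that, if $n\le\theta\le n^2$, then with probability $1-O(1/n)$,
\[
\Delta_k\le n^{-c_0k/n}\qquad\text{for all }k\ge C_0n.
\]
\end{enumerate}
In particular, for fixed $K$ and $C_0n\le\theta\le c_Kn^2$, we have $\Delta_{K\theta}=n^{-\Theta(\theta/n)}$ with high probability.
\end{theorem}

Part (a) gains by using the $\theta-1$ random parameters of $e$. These do not move separate blocks of cells, so we combine several reverse models into one larger subspace to which Lemma \ref{lem:transverse} applies. Part (b) is a construction. With $O(n)$ additional states it gains a power of $n$ in accuracy for all conditional distributions at once.

\subsection{Inference algorithms}

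Let $m=n$ and let $\hat P$ be the empirical distribution of $N$ independent samples. In each direction, find the least number of exogenous states of a model within $\ell_1$ distance $n^2/\sqrt N$ of $\hat P$. The \emph{approximate cardinality test} outputs the direction with the smaller number. It does not need to know $\theta$.

\begin{corollary}[\textbf{Number of Samples}]\label{cor:samples}
Let $m=n$ and let $p,e$ be random.
\begin{enumerate}
\item[(a)] For every generic $f$ with $\theta\le n^2/24$, the test is correct with probability $1-O(1/n)$ given $n^{O((\theta/n)^2)}$ samples.
\item[(b)] For uniformly random $f$ with $n\le\theta\le c_1n^2$, the same holds given $n^{O(\theta/n)}$ samples.
\item[(c)] For uniformly random $f$ with $C_0n\le\theta\le n^2$, the following holds with probability $1-O(1/n)$. Suppose a test outputs $X\to Y$ with probability at least $2/3$ under $P$, and with probability at most $1/3$ under every reverse model with $\theta$ states. Then it uses $n^{\Omega(\theta/n)}$ samples.
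\end{enumerate}
\end{corollary}
\begin{proof}
We have $\EE\|\hat P-P\|_1\le n/\sqrt N$, so $\|\hat P-P\|_1\le n^2/\sqrt N$ with probability at least $1-1/n$. The forward number is then at most $\theta$. The reverse number exceeds $\theta$ as soon as $2n^2/\sqrt N<\Delta_\theta$. A generic $f$ has $\theta\ge n$, so (a) and (b) follow from Corollary \ref{cor:generic} and Theorem \ref{thm:sharp}(a). For (c), the laws of $N$ samples from $P$ and from the nearest reverse model are within total variation $N\Delta_\theta/2$. Hence $N\Delta_\theta\ge2/3$, and Theorem \ref{thm:sharp}(b) applies.
\end{proof}

This test searches over all functions. If $P$ is known to higher precision, the search can be avoided, because deciding the direction does not require finding a smallest model.

\begin{proposition}[\textbf{Polynomial-Time Inference}]\label{prop:lll}
Let $W$ be $\gamma$-separated with $\kf\le|S|-n$, and let $p$ be random. There is an algorithm that is given $S,\gamma,\delta$ and $\mathrm{poly}(n+m,\log\frac1{\gamma\delta})$ bits of each entry of $P$, runs in time polynomial in the same parameters, and outputs the true direction with probability at least $1-\delta$.
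\end{proposition}

By Lemma \ref{lem:separated}, this covers every generic $f$ with $\theta\le n(m-1)$ and random $e$. That includes the whole range in which \cite{KDVH} proves identifiability.

We leave two questions open. We do not know whether the square in Corollary \ref{cor:generic} can be removed for every generic function. We also do not have a single test that is efficient in both time and samples.

\newpage
\section{Appendix}

\subsection{Tools}\label{app:tools}

For a matrix $G$, let $\vol(G)=\sqrt{\det G^TG}$, with value $1$ if $G$ has no columns. By the Cauchy--Binet formula, $\vol(G)^2$ is the sum of the squares of the minors that use all the columns. An integer matrix with independent columns has volume at least $1$. We write $G_I$ for the columns indexed by $I$, and $\sigma_1(G)\ge\sigma_2(G)\ge\cdots$ for the singular values. We use four published results.

\begin{itemize}
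\item \emph{Remez inequality} \cite{BG}. Let $F$ be a polynomial of degree at most $r\ge1$, and consider a subset of relative measure $\nu>0$ in a $D$-dimensional convex body. The maximum of $|F|$ on the body is at most $(4D/\nu)^r$ times its supremum on the subset. So for random $p\in\R^n$, if the maximum $F_{\max}$ of $|F|$ on the simplex is positive,
\begin{equation}\label{eq:remez}
\PP\bigl(|F(p)|\le u^rF_{\max}\bigr)\le4nu .
\end{equation}
\item \emph{Siegel's lemma} \cite{BV}. If an integer matrix $B$ has $r$ independent columns and $r+c$ rows, $c\ge1$, then $\alpha^TB=0$ for some nonzero integer vector $\alpha$ with $\|\alpha\|_\infty\le\vol(B)^{1/c}$.
\item \emph{Hall's theorem} \cite{Hall}. If $b_1,\dots,b_N\in\Z/N\Z$ sum to zero, there are two orderings $(u_i)$ and $(v_i)$ of $\Z/N\Z$ with $b_i=u_i-v_i$ for all $i$. Negating $v$, we may write $b_i=u_i+v_i$ instead.
\item \emph{Lattice reduction} \cite{LLL}. Given a basis of an integer lattice of rank $r$, one can find in polynomial time a nonzero lattice vector at most $2^r$ times as long as the shortest one.
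\end{itemize}

Let $z$ have independent exponential coordinates of mean $1$. Then $z/\|z\|_1$ is uniform on the simplex and independent of $\|z\|_1$. A random $p\in\R^n$ satisfies $\PP(\min_xp_x<u)\le n^2u$. For any matrix $G$ and any set $I$ of independent columns,
\begin{equation}\label{eq:ball}
\PP(\|Gz\|\le r)\le\frac{(2r)^{|I|}}{\vol(G_I)},\qquad
\PP(\|Gp\|\le r)\le\frac{2(4nr)^{|I|}}{\vol(G_I)}.
\end{equation}
For the first bound, condition on the coordinates outside $I$. The others have joint density at most $1$, and $G_I$ must map them into an $|I|$-dimensional ball of radius at most $r$. The second bound follows from the first, since $\|z\|_1\le2n$ with probability at least $1/2$, independently of $p$.

\subsection{Proof of Theorem \ref{thm:exact}}

(a) Proportional rows of $W$ give equal rows of $Q$, and a reverse function can treat them identically. So we may keep only the rows in $\mathcal Y_0$. These rows of $Q$ form a point in a product of simplices of dimension $\sum_{y\in\mathcal Y_0}(d_y-1)$, whose vertices are deterministic maps from $y$ to $x$. Carath\'eodory's theorem gives the upper bound on $\kr$. This half is standard; compare \cite[Lemma 2]{KDVH}.

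In a reverse model with $k$ states, each $Q_{yx}$ is a subset sum of the same $k$ numbers. So $\kr$ is at least the dimension over $\mathbb Q$ of the span of the entries of $Q$. To compute this dimension, let $\alpha$ be an integer vector indexed by the cells of $S$ in the retained rows. Call $\alpha$ \emph{nontrivial} if it is non-constant on the cells of some row $y_0$. Put $a_y=(\alpha_{yx}W_{yx})_{x}$. Then
\begin{equation}\label{eq:clear}
\ip{\alpha}{Q}\prod_yq_y=F_\alpha(p),\qquad
F_\alpha(z)=\sum_y\ip{a_y}{z}\prod_{y'\ne y}\ip{w_{y'}}{z}.
\end{equation}
On the hyperplane $w_{y_0}^\perp$, the polynomial $F_\alpha$ equals $\ip{a_{y_0}}{z}\prod_{y\ne y_0}\ip{w_y}{z}$. None of the vectors in this product is a multiple of $w_{y_0}$, so $F_\alpha\ne0$. Since $F_\alpha$ is homogeneous, it is nonzero almost everywhere on the simplex.

There are countably many $\alpha$. So for almost every $p$, every rational relation among the entries of $Q$ is constant on each row. Each row of $Q$ sums to $1$, so the relations are exactly those whose constants sum to zero. They form a space of dimension $|\mathcal Y_0|-1$. The span therefore has dimension $\sum_{y\in\mathcal Y_0}d_y-|\mathcal Y_0|+1$.

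(b) For almost every $e$, its coordinates are linearly independent over $\mathbb Q$. The entries of $W=M_fe$ then span a space of dimension $\rank M_f$ over $\mathbb Q$, so $\kf\ge\rank M_f$. By Carath\'eodory's theorem for cones, $W$ is a nonnegative combination of linearly independent columns of $M_f$. The entries of $W$ sum to $n$, as do those of each column, so the coefficients sum to $1$. This is a model with at most $\rank M_f$ states. \qed

\subsection{Proof of Lemma \ref{lem:separated}}

Let $f$ be generic and $y\ne y'$. Each $W_{yx}$ is a nonzero linear form in $e$ with $0,1$ coefficients. If $W_{y1}W_{y'2}=W_{y2}W_{y'1}$ identically, then by unique factorization $W_{y1}$ equals $W_{y2}$ or $W_{y'1}$. Genericity excludes the first case. The second is impossible because the two forms involve disjoint sets of variables. So $f$ is non-degenerate.

Now let $f$ be non-degenerate and put $u=\delta/(5m^2\theta^2)$. For each pair of rows fix a nonzero minor $D$. It is a quadratic form with integer coefficients, so $|D|\ge1/4$ at a vertex of the simplex or at the midpoint of an edge. By \eqref{eq:remez}, outside an event of probability $4m^2\theta u+\theta^2u\le\delta$, all these minors have $|D|>u^2/4$ and $\min_le_l\ge u$. Then the nonzero entries of $W$ are at least $u$, and $\dist(w_y,\R w_{y'})\ge|D|/\sqrt2\ge u^2/6=\gamma$. \qed

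\subsection{Approximate integer relations are unlikely}

\begin{lemma}\label{lem:relations}
Let $W$ be $\gamma$-separated, let $p$ be random, and let $0<u<1$.
\begin{enumerate}
\item[(i)] If $\alpha\in\Z^S$ is nontrivial, then $|\ip{\alpha}{Q}|>\bigl(\frac{\gamma u}{96mn^3}\bigr)^m$ with probability at least $1-u$.
\item[(ii)] Let $T$ be a set of $t\ge2$ rows and let $x\in[n]$. If $\alpha\in\Z^T$ has $\alpha_{y_0}W_{y_0x}\ne0$ for some $y_0$, then
$\bigl|\sum_{y\in T}\alpha_yW_{yx}/q_y\bigr|>\bigl(\frac{\gamma u}{96tn^3}\bigr)^t$ with probability at least $1-u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be homogeneous of degree $r\ge1$. Suppose that on a hyperplane $w^\perp$ it equals $c\prod_{j=1}^r\ip{b_j}{z}$, where $c\neq0$ and $\dist(b_j,\R w)\ge\gamma/2$. We claim that
\begin{equation}\label{eq:smallvalue}
\PP\Bigl(|F(p)|\le|c|\Bigl(\frac{\gamma u}{96rn^3}\Bigr)^r\Bigr)\le u .
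\end{equation}

Let $\pi$ be the orthogonal projection onto $w^\perp$ and let $\zeta$ be uniform in $[-1,1]^n$. Each $\pi b_j$ has a coordinate of absolute value at least $\gamma/(2\sqrt n)$. So $|\ip{\pi b_j}{\zeta}|<\gamma/(4r\sqrt n)$ has probability at most $1/(2r)$. Choose $\zeta$ that avoids all $r$ events and put $z=\pi\zeta/\sqrt n$. Then $z\in[-1,1]^n$ and $|F(z)|\ge|c|(\gamma/(4rn))^r$.

Write $z=\frac12\mathbf 1+3v$. The segment $\frac12\mathbf 1+\lambda v$, $|\lambda|\le1$, lies in $[0,1]^n$. By Chebyshev's extremal property, a polynomial of degree at most $r$ bounded by $1$ on $[-1,1]$ is bounded by $6^r$ at $3$. Together with homogeneity this gives
\[
|F(z)|\le6^r\max_{[0,1]^n}|F|\le(6n)^rF_{\max}.
\]
Thus $F_{\max}\ge|c|(\gamma/(24rn^2))^r$, and \eqref{eq:remez} gives \eqref{eq:smallvalue}.

For (i), take $F=F_\alpha$ from \eqref{eq:clear} and $w=w_{y_0}$. Every real number is at distance at least $1/2$ from one of the integers $\alpha_{y_0x}$, so $\dist(a_{y_0},\R w)\ge\gamma/2$. For (ii), take
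\[
F(z)=\sum_{y\in T}\alpha_yW_{yx}\prod_{y'\in T\setminus\{y\}}\ip{w_{y'}}{z}
\]
and $w=w_{y_0}$, so that $r=t-1$ and $|c|\ge\gamma$. In both cases the quantity to be bounded is $|F(p)|$ divided by a product of numbers $q_y\le1$.
\end{proof}

\subsection{A transversality lemma}

Call a real vector $u$ \emph{$(A,\beta)$-free} if $|\ip{\alpha}{u}|\ge\beta\|\alpha\|$ for every integer vector $\alpha$ with $\|\alpha\|_\infty\le A$.

\begin{lemma}\label{lem:transverse}
Partition a finite set of coordinates into blocks $\Gamma_0,\Gamma_1,\dots,\Gamma_\ell$, with $|\Gamma_i|\le t$ for $i\ge1$. Let $B$ be an integer matrix with independent columns and column space $V$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $V_*$ consist of the vectors of $V$ that vanish on $\Gamma_0$. Suppose that $\kappa>0$ and $A>1$ satisfy
\[
\dim V_*\le\sum_{i\ge1}|\Gamma_i|-\kappa,\qquad \vol(B)\le A^{\kappa/2}.
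\]
For $i\ge1$ let $u_i\in\R^{\Gamma_i}$ be $(A,\beta)$-free, and let $U$ have the columns $u_i$, extended by zero. Then there is $I\subseteq[\ell]$ with
\[
|I|\ge\frac{\kappa}{2t},\qquad \vol(\Pi U_I)\ge\beta^{|I|}A^{-\kappa/2}.
\]
\end{lemma}

\begin{proof}
Order the coordinates by block. Unimodular column operations preserve $V$ and $\vol(B)$, so we may assume that $B$ is in column echelon form. Group its columns by the block that contains their first nonzero entry, and let group $i$ have $r_i$ columns. Then $B$ is block triangular. Its diagonal blocks $B_i$ are $|\Gamma_i|\times r_i$ integer matrices with independent columns, and $\sum_{i\ge1}r_i=\dim V_*$.

The volume of a block triangular matrix is at least the product of the volumes of its diagonal blocks. To see this, keep in the Cauchy--Binet sum only the minors that take from each block as many rows as its group has columns. These minors factor over the blocks. In particular, $\prod_i\vol(B_i)\le A^{\kappa/2}$.

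Put $c_i=|\Gamma_i|-r_i$, so that $\sum_{i\ge1}c_i\ge\kappa$, and let
\[
I=\{i\ge1:\ c_i\ge1,\ \vol(B_i)\le A^{c_i}\}.
\]
Every other $i\ge1$ has $A^{c_i}\le\vol(B_i)$. All the volumes are at least $1$, so these other $c_i$ sum to at most $\kappa/2$. Hence $t|I|\ge\sum_{i\in I}c_i\ge\kappa/2$.

For $i\in I$, Siegel's lemma gives a nonzero integer vector with entries bounded by $A$ that is orthogonal to the columns of $B_i$. So $u_i$ is at distance at least $\beta$ from their span, and $\vol([B_i,u_i])\ge\beta$. Add $u_i$ to column group $i$ for each $i\in I$. The matrix stays block triangular, so
\[
\vol(B)\,\vol(\Pi U_I)=\vol([B,U_I])\ge\beta^{|I|}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}

Put $\mu=\gamma\delta/(4n^2)$. Since $q_y\ge\gamma\min_xp_x$, all $q_y$ are at least $\mu$ with probability at least $1-\delta/4$.

\medskip\noindent(a) Let $T$ be the given set of rows. Choose $d$ cells of $S$ in each of them, and call the resulting set $\Omega$. Let $\Gamma_x$ be the set of cells of $\Omega$ with second coordinate $x$, so $|\Gamma_x|\le t$. For $b\in(0,1]^T$, let $U(b)$ have the columns
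\[
u_x(b)=(W_{yx}/b_y)_{(y,x)\in\Gamma_x},
\]
extended by zero to $\Omega$. Then $Q|_\Omega=U(q|_T)\,p$. Put
\[
u=\frac{\delta}{4n(3t)^t},\qquad \beta=\frac1{t^2}\Bigl(\frac{\gamma u}{96tn^3}\Bigr)^t.
\]
Call $b$ \emph{good} if $b\in[\mu,1]^T$ and every $u_x(b)$ is $(t,\beta)$-free. By Lemma \ref{lem:relations}(ii) and a union bound over at most $n(3t)^t$ pairs $(x,\alpha)$, the vector $q|_T$ is good with probability at least $1-\delta/2$.

Let $0<\epsilon<1$. Cut $[0,1]^T$ into at most $(2/\epsilon)^t$ cubes of side at most $\epsilon$, and select one good point from each cube that has one. This selection does not depend on $p$. For a reverse function $g$, let $V_g\subseteq\R^\Omega$ be the column space of $\tilde M_g$ restricted to $\Omega$, and let $\Pi_g$ project onto $V_g^\perp$.

Suppose that $q|_T$ is good and $\Delta_k\le\epsilon$. By \eqref{eq:basic}, $\|\Pi_gU(q|_T)p\|\le2\epsilon/\mu$ for some $g$. The selected point $b$ in the cube of $q|_T$ satisfies
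\[
\|(U(q|_T)-U(b))p\|\le\sum_{y\in T}q_y\Bigl|\frac1{q_y}-\frac1{b_y}\Bigr|\le\frac{t\epsilon}\mu .
\]
Therefore
\begin{equation}\label{eq:event}
\|\Pi_gU(b)p\|\le2t\epsilon/\mu .
\end{equation}

We bound the probability of \eqref{eq:event} for fixed $g$ and $b$. The space $V_g$ has a basis $B$ of at most $k\le td/3$ vectors with $0,1$ entries and at most $t$ ones each. By Hadamard's inequality, $\vol(B)\le t^{k/2}$. Apply Lemma \ref{lem:transverse} with $\Gamma_0=\emptyset$, $A=t$ and $\kappa=2td/3$. It gives $|I|\ge d/3$ and
\[
\vol(\Pi_gU(b)_I)\ge\beta^{|I|}t^{-td/3}\ge(\beta t^{-t})^{|I|}.
\]
Put $R=8nt^{t+1}/(\mu\beta)$. If $R\epsilon\le1$, then by \eqref{eq:ball} the event \eqref{eq:event} has probability at most $2(R\epsilon)^{d/3}$.

Only the values of $g$ on $T\times[k]$ matter, and there are $n^{tk}\le n^{t^2d/3}$ choices for them. Since $t\le d/4$, the union bound over $g$ and $b$ is at most
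\[
2\,n^{t^2d/3}(2/\epsilon)^{d/4}(R\epsilon)^{d/3}=2\bigl(8n^{4t^2}R^4\epsilon\bigr)^{d/12}.
\]
Take $\epsilon=(\delta/4)^2/(8n^{4t^2}R^4)$. As $d\ge8$, the bound is at most $\delta/2$. Finally, $t\le n$ gives $R\le n^{O(t^2)}(\gamma\delta)^{-O(t)}$, so $\epsilon$ has the required size.

\medskip\noindent(b) It suffices to treat $k=|S|-m\ge1$. Restrict $\tilde M_g$ to $S$. Its left kernel has dimension at least $m$, and the vectors that are constant on each row of $W$ form a space of dimension $m$. Suppose the kernel were contained in that space. Then the two would be equal, so the all-ones vector would annihilate a nonnegative matrix. The matrix would be zero and its left kernel would have dimension $|S|>m$, a contradiction.

By Cramer's rule, the left kernel is spanned by integer vectors with entries bounded by $k!\le A:=|S|^{|S|}$. One of them, $\alpha$, is therefore nontrivial. If all $q_y\ge\mu$, then \eqref{eq:basic} shows that $|\ip{\alpha}{Q}|\le2A\Delta_k/\mu$ for some such $\alpha$. Apply Lemma \ref{lem:relations}(i) to all nontrivial vectors with entries bounded by $A$, taking $u=\delta/(2(3A)^{|S|})$. With probability at least $1-\delta$,
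\[
\Delta_k\ge\frac{\mu}{2A}\Bigl(\frac{\gamma u}{96mn^3}\Bigr)^m\ge(nm)^{-O(m|S|^2)}(\gamma\delta)^{O(m)}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sharp}(a)}

Implied constants may depend on $K$, and $n$ is large in terms of $K$. Put
\[
k=K\theta,\quad J=32K,\quad t=\lceil\theta/n\rceil,\quad \tau=Jt,\quad \rho=\lceil\theta/8\rceil,\quad h=\lfloor\rho/(128J)\rfloor .
\]
Take $c_K=1/(4J)$. Then $\tau\le n/2$, $k\le J\rho/4$, $h=\Theta(\theta)$ and $\tau\le h/2$.

\paragraph{Step 1: choosing the cells.}
Among $f(1,1),\dots,f(1,n)$ the expected number of distinct values is at least $0.6n$. By the bounded differences inequality there are at least $n/2$, except with probability $\exp(-\Omega(n))$. Condition on $f(1,\cdot)$ and choose disjoint sets $T_1,\dots,T_J$ of size $t$ in its range. Let $T$ be their union.

Fix $j$ and consider the rows $(y,x)$ of $M_f$ with $y\in T_j$ and $x\ge2$. The columns of this submatrix are independent random vectors. We claim that a column lies in a given subspace of dimension less than $\rho$ with probability at most $1/2$.

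Choose a set of at most $\theta/8$ coordinates that determines the vectors of the subspace. Let $s_x$ of these coordinates have second entry $x$. Reveal the column on the chosen coordinates. At most one completion lies in the subspace. For each $x$ independently, a $1$ is revealed with probability $s_x/n$. If none is revealed, any prescribed completion for that $x$ has conditional probability at most $(n-t)/(n-s_x)$. So the column lies in the subspace with probability at most
\[
\prod_{x\ge2}\frac{s_x+n-t}{n}\le\exp\Bigl(-\frac{t(n-1)-\theta/8}{n}\Bigr)\le\frac12 ,
\]
where we used $\theta\le tn$ and $t\ge1$.

Thus, until the rank reaches $\rho$, each new column raises it with probability at least $1/2$. With probability $1-\exp(-\Omega(\theta))$, all $J$ submatrices have rank at least $\rho$. Fix such an $f$. For each $j$, choose a set $\Omega_j\subseteq T_j\times[n]$ of $\rho$ cells whose rows in $M_f$ are linearly independent. Let $M_j$ consist of these rows, let $\Omega=\bigcup_j\Omega_j$, and let $M$ be the restriction of $M_f$ to $\Omega$.

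\paragraph{Step 2: the marginal of $Y$ has bounded density.}
Write $e=z/\|z\|_1$ with $z$ exponential, and put $b(z)=\|z\|_1\,q|_T$. This is a linear function of $z$, whose matrix has $(y,l)$ entry $\sum_xp_x\mathbf 1[f(x,l)=y]$. For each $y\in T$ choose a column $l$ with $f(1,l)=y$. The resulting minor is a polynomial of degree $\tau$ in $p$, and it equals $\pm1$ at $p=(1,0,\dots,0)$. By \eqref{eq:remez}, its absolute value exceeds $(4n^2)^{-\tau}$ with probability at least $1-1/n$. Also $\min_xp_x\ge n^{-3}$ with probability at least $1-1/n$.

Fix $p$ with both properties. From now on only $z$ is random, and $b(z)$ has density at most $(4n^2)^\tau$. With probability at least $1-2/n$ we have $\min_lz_l\ge n^{-3}$ and $\|z\|_1\le n^3$. In that case
\begin{equation}\label{eq:box}
b(z)\in\Sigma:=[n^{-6},n^3]^T,\qquad q_y\ge n^{-9}\quad(y\in T).
\end{equation}
For positive $b\in\R^T$, let $D_b$ be the diagonal matrix with entries $p_x/b_y$, $(y,x)\in\Omega$. Then $Q|_\Omega=D_{b(z)}Mz$.

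\paragraph{Step 3: few marginals are exceptional.}
Define $V_g\subseteq\R^\Omega$ and $\Pi_g$ as in the proof of Theorem \ref{thm:robust}. Let $V_{g,j}$ be the coordinate projection of $V_g$ to $\Omega_1\cup\dots\cup\Omega_j$, with $V_{g,0}=0$. Put $\mu=n^{-7\tau}$ and $\eta=\mu^8n^{-C'}$, where the constant $C'$ is chosen below.

Call $b\in\Sigma$ \emph{$j$-exceptional} if there are a reverse function $g$ and a subspace $Z\subseteq\R^\theta$ of codimension at most $h$ such that
\begin{equation}\label{eq:exceptional}
\dim V_{g,j}-\dim V_{g,j-1}\le\rho/4,\qquad \|\Pi_gD_bM\zeta\|\le\eta\|\zeta\|\quad\text{for all }\zeta\in Z.
\end{equation}
A subspace satisfying the second condition exists exactly when $\sigma_{h+1}(\Pi_gD_bM)\le\eta$, so the $j$-exceptional points form a closed set. Since $\dim V_g\le J\rho/4$, each $g$ satisfies the first condition for some $j$. Hence a point $b\in\Sigma$ that is exceptional for no $j$ satisfies
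\begin{equation}\label{eq:singular}
\sigma_{h+1}(\Pi_gD_bM)>\eta\qquad\text{for every }g.
\end{equation}

Fix $j$. Let $b^\lambda$ be obtained from $b$ by dividing its coordinates in $T_j$ by $\lambda$.

\medskip\noindent\textbf{Claim.} \emph{For every positive $b$, the set $\Lambda$ of $\lambda\in[1,2]$ for which $b^\lambda$ is $j$-exceptional has measure at most $\mu$.}

\begin{proof}
Suppose not. Put $s=4J$, $A=n^J$ and $\beta_0=\mu/(2(3A)^s)$. Choose $\lambda_1,\dots,\lambda_s\in\Lambda$ in turn, so that $|\alpha_1\lambda_1+\dots+\alpha_i\lambda_i|\ge\beta_0$ whenever the $\alpha$'s are integers bounded by $A$ and $\alpha_i\ne0$. This is possible because at each step these conditions exclude a set of measure at most $2\beta_0(3A)^s=\mu$. The vector $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_s)$ is then $(A,\beta)$-free, with $\beta=\beta_0/(sA)\ge\mu n^{-O(1)}$.

Let $g_i,Z_i$ satisfy \eqref{eq:exceptional} for $b^{\lambda_i}$. The space $Z=\bigcap_iZ_i$ has codimension at most $sh\le\rho/32$. Write $\Omega'=\Omega_1\cup\dots\cup\Omega_{j-1}$. In the direct sum of $s$ copies of $\R^{\Omega'}\oplus\R^{\Omega_j}$, define
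\[
V=\bigoplus_{i=1}^sV_{g_i,j}\ +\ \bigl\{(v,0;\,v,0;\,\dots;\,v,0):v\in\R^{\Omega'}\bigr\}.
\]
Let $\Gamma_0$ consist of all copies of $\Omega'$. For each cell of $\Omega_j$, form a block from its $s$ copies and place the vector $\boldsymbol\lambda$ on that block. Let $U$ have these $\rho$ vectors as columns. Let $\Pi$ project onto $V^\perp$, and put $G=\Pi U$. We derive incompatible bounds on the volume of some columns of $G$.

\emph{Lower bound.} The projection of $V$ to $\Gamma_0$ contains $\bigoplus_iV_{g_i,j-1}$. So the kernel $V_*$ of this projection has
\[
\dim V_*\le\sum_i\bigl(\dim V_{g_i,j}-\dim V_{g_i,j-1}\bigr)+|\Omega'|\le s\rho/4+J\rho=s\rho/2 .
\]
The other blocks have $s\rho$ coordinates in total, so we take $\kappa=s\rho/2=2J\rho$. The space $V$ is spanned by at most $sk+J\rho\le2J^2\rho$ vectors with $0,1$ entries and at most $n$ ones each. A basis chosen among them has volume at most $n^{J^2\rho}=A^{\kappa/2}$. Lemma \ref{lem:transverse}, with blocks of size $s$, gives $I$ with $\rho/4\le|I|\le\rho$ and
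\begin{equation}\label{eq:lower}
\vol(G_I)\ge\bigl(\beta n^{-J^2}\bigr)^\rho .
\end{equation}

\emph{Upper bound.} Let $D$ be the diagonal block of $D_b$ on $\Omega_j$. For $\zeta\in Z$, let $v$ be the restriction of $D_bM\zeta$ to $\Omega'$. By \eqref{eq:exceptional}, the vector $(v,\lambda_iDM_j\zeta)$ is within $\eta\|\zeta\|$ of $V_{g_i,j}$. The component $v$ is the same for all $i$, and $(v,0;\dots;v,0)\in V$. Therefore
\[
\|GDM_j\zeta\|\le\sqrt s\,\eta\|\zeta\|\qquad(\zeta\in Z).
\]
So $GDM_j$ has at most $\rho/32$ singular values above $\sqrt s\,\eta$.

The integer matrix $M_j$ has independent rows, so the product of its $\rho$ singular values is at least $1$. Each is at most $\sqrt{\rho\theta}\le n^2$, so at most $\rho/32$ of them are below $n^{-64}$. Its pseudoinverse $M_j^+$ thus has at most $\rho/32$ singular values above $n^{64}$. Also $\|D^{-1}\|\le2n^6$, because $b^{\lambda_1}\in\Sigma$.

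Now write $G=(GDM_j)M_j^+D^{-1}$ and use the inequality $\sigma_{a+a'+1}(G_1G_2)\le\sigma_{a+1}(G_1)\sigma_{a'+1}(G_2)$. It shows that $G$ has at most $\rho/16$ singular values above $n^{71}\eta$. All its singular values are at most $\|\boldsymbol\lambda\|\le n$. Both statements pass to $G_I$. Since $n^{71}\eta\le1$ and $|I|\ge\rho/4$,
\[
\vol(G_I)\le n^\rho(n^{71}\eta)^{\rho/8}=\bigl(\mu\,n^{(79-C')/8}\bigr)^\rho .
\]
For $C'$ large in terms of $K$, this contradicts \eqref{eq:lower}.
\end{proof}

Let $\mathcal E_j$ be the set of $j$-exceptional points. For $\lambda\in[1,2]$, the set $\{b:b^\lambda\in\mathcal E_j\}$ lies in $[0,2n^3]^T$ and has measure $\lambda^t|\mathcal E_j|\ge|\mathcal E_j|$. Integrating over $\lambda$ and using the Claim gives $|\mathcal E_j|\le(2n^3)^\tau\mu$. By Step 2, $b(z)$ is exceptional for some $j$ with probability at most $J(8n^5)^\tau\mu\le1/n$.

\paragraph{Step 4: the union bound.}
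Let $0<\epsilon<1$. Cut $\Sigma$ into at most $(2n^3/\epsilon)^\tau$ cubes of side at most $\epsilon$, and select a non-exceptional point from each cube that has one. The selection depends only on $f$ and $p$.

Suppose that \eqref{eq:box} holds, $b(z)$ is not exceptional, and $\Delta_k\le\epsilon$. By \eqref{eq:basic}, $\|\Pi_gD_{b(z)}Mz\|\le2n^9\epsilon$ for some $g$. Replacing $b(z)$ by the selected point $b$ of its cube changes $D_{b(z)}Mz$ by at most
\[
\sum_{(y,x)\in\Omega}Q_{yx}\,\bigl|1-b(z)_y/b_y\bigr|\le\tau n^6\epsilon .
\]
So $\|\Pi_gD_bMz\|\le3n^9\epsilon$.

Fix $g$ and $b$. For any matrix, the sum of the squared volumes of all sets of $h$ columns is the $h$th elementary symmetric function of the squared singular values. By \eqref{eq:singular}, some $h$ columns of $\Pi_gD_bM$ therefore have volume at least $(\eta/\sqrt\theta)^h\ge(\eta/n)^h$. By \eqref{eq:ball}, the event $\|\Pi_gD_bMz\|\le3n^9\epsilon$ has probability at most $(6n^{10}\epsilon/\eta)^h$. The union bound over $g$ and $b$ is at most
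\[
n^{\tau k}\,(2n^3/\epsilon)^\tau\,(6n^{10}\epsilon/\eta)^h\le\bigl(n^{O(t)}\sqrt\epsilon\bigr)^h ,
\]
because $\tau k=O(th)$, $\tau\le h/2$ and $1/\eta=n^{O(t)}$. Since $t\le2\theta/n$, this is at most $1/n$ for $\epsilon=n^{-C_K\theta/n}$ with $C_K$ large. \qed

\subsection{Proof of Theorem \ref{thm:sharp}(b)}

We first treat distributions that have no small positive probabilities.

\begin{lemma}\label{lem:seed}
For all integers $N\ge2$ and $L\ge1$, there is a random variable $\xi$ with at most $8LN$ states and the following property. Every distribution whose nonzero probabilities are all at least $1/N$ is within $\ell_1$ distance $N^{-L}$ of the law of a function of $\xi$.
\end{lemma}

\begin{proof}
For each level $\ell=0,\dots,L-1$ and each $u=0,\dots,N-1$, create two states of weight $uN^\ell$. Add $6N$ states of weight $N^L$. Let $\omega\ge6N^{L+1}$ be the total weight, and let $\xi$ have probabilities proportional to the weights.

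Given a target distribution, halve its largest mass repeatedly until there are exactly $N$ pieces. A mass that is halved exceeds $1/N$, so every piece is at least $1/(2N)$. Multiply the pieces by $\omega$ and round each up or down so that the resulting integers sum to $\omega$. This costs at most $N/\omega\le N^{-L}$ in $\ell_1$ distance, and each integer is at least $2N^L$. It remains to pack the states exactly into $N$ bins with these capacities.

Treat the levels in increasing order. Suppose that before level $\ell$ all remaining capacities are multiples of $N^\ell$. Their sum is the weight of the unused states, which is a multiple of $N^{\ell+1}$ because level $\ell$ has weight $N(N-1)N^\ell$. Apply Hall's theorem to the remaining capacities divided by $N^\ell$. It places two states of level $\ell$ in each bin, using every such state once, so that all remaining capacities become multiples of $N^{\ell+1}$.

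Over all levels a bin receives weight less than $2N^L$, so no capacity becomes negative. The final capacities are nonnegative multiples of $N^L$ with sum $6N\cdot N^L$. The last $6N$ states fill them exactly.
\end{proof}

Assume that $n$ is large. Put $a_i=2^{-i}/(8n)$. An entry of $Q$ is in \emph{class $0$} if it is at least $a_0$, and in \emph{class $i\ge1$} if it lies in $[a_i,2a_i)$.

\paragraph{Step 1: small entries are rare.}
Let $v$ be uniform on a simplex with $r$ coordinates, $n\le r\le n^2$. With probability $1-O(1/n)$,
\[
n^{-5}\le v_l\le n^{-3/4}\ \text{ for all }l,\qquad \frac1r\sum_l(rv_l)^{-1/3}\le2 .
\]
The first bounds follow from $\PP(v_l>u)=(1-u)^{r-1}$. For the last, write $v=z/\|z\|_1$ and apply Chebyshev's inequality to the averages of $z_l$ and of $z_l^{-1/3}$. The latter variable has finite variance and mean $\Gamma(2/3)<1.4$.

Fix $p$ and $e$ with these properties, so that only $f$ is random. Each $q_y$ is a sum of independent terms in $[0,n^{-3/2}]$ and has mean $1/n$. By the Chernoff bound, all $q_y$ lie in $[1/(2n),2/n]$ with probability $1-O(1/n)$. Nonzero entries of $Q$ are at least $n^{-10}$, so only the classes $i\le i_*:=\lceil10\log n\rceil$ occur. An entry in class $i\ge1$ has $p_xW_{yx}<2^{-i}/n^2$. Hence
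\[
np_x<2^{-i/2}\qquad\text{or}\qquad0<nW_{yx}<2^{-i/2}.
\]
The first alternative holds for at most $2n2^{-i/6}$ values of $x$.

For the second, let $j$ be the number of $l$ with $f(x,l)=y$. It is binomial with parameters $\theta$ and $1/n$. Given $j\ge1$, these $l$ form a uniformly random $j$-subset. By convexity of $u\mapsto u^{-1/3}$,
\[
\EE\bigl[(nW_{yx})^{-1/3}\bigm| j\bigr]\le\Bigl(\frac{\theta}{nj}\Bigr)^{1/3}\frac1\theta\sum_l(\theta e_l)^{-1/3}\le2\Bigl(\frac{2\theta}{n(j+1)}\Bigr)^{1/3}.
\]
Since $\EE[1/(j+1)]\le n/\theta$, Jensen's inequality gives $\EE[(nW_{yx})^{-1/3};W_{yx}>0]\le3$. So the second alternative has probability at most $3\cdot2^{-i/6}$, independently for different $x$.

Apply Hoeffding's inequality and a union bound over $y$ and $i$. With probability $1-O(1/n)$, for $1\le i\le i_*$ every row has at most
\[
n_i=\min\bigl\{n,\lceil5n2^{-i/6}+n^{2/3}\rceil\bigr\}
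\]
entries in class $i$. Note that $\sum_{i=1}^{i_*}n_i=O(n)$.

\paragraph{Step 2: a common mixture.}
For $1\le i\le i_*$ put $N_i=2(n_i+1)$ and $\pi_i=N_ia_i$. Then $\sum_{i\ge1}\pi_i\le1/2$. Put $\pi_0=1-\sum_{i\ge1}\pi_i$ and $N_0=8n$.

Fix a row $Q_y$ and split it into parts according to class. For $i\ge1$, the mass of part $i$ falls short of $\pi_i$ by at least $2a_i$. Cut this shortfall into pieces with sizes in $[a_i,2a_i]$. Move each piece to part $i$ from the currently largest entry of part $0$, keeping its label $x$. The mass of part $0$ never falls below $\pi_0\ge1/2$. So the entry used is at least $1/(2n)$ before the move and at least $a_0$ after it. We obtain
\[
Q_y=\sum_{i=0}^{i_*}\pi_iQ_y^{(i)},
\]
where each $Q_y^{(i)}$ is a distribution whose nonzero probabilities are at least $1/N_i$. The numbers $\pi_i$ and $N_i$ do not depend on $y$.

Let $\tilde E$ choose $i$ with probability $\pi_i$ and then draw the variable of Lemma \ref{lem:seed} with parameters $N_i$ and $L$. It has at most $8L\sum_iN_i\le C_0Ln$ states, for an absolute constant $C_0$. Since $N_i\ge n^{2/3}$, every $Q_y$ is within $n^{-2L/3}$ of the law of some function $g(y,\tilde E)$. Keep the distribution of $Y$ unchanged and take $L=\lfloor k/(C_0n)\rfloor$. For all $k\ge C_0n$ this gives $\Delta_k\le n^{-k/(3C_0n)}$. \qed

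\subsection{Proof of Proposition \ref{prop:lll}}

Let $v^{\rightarrow}$ list the number $1$ and the nonzero entries of $W$, omitting one entry for each $x$. Let $v^{\leftarrow}$ list the number $1$ and the nonzero entries of $Q$, omitting one entry for each $y$. Put $A=|S|^{|S|}$ and $A'=2^{|S|+1}|S|A$.

The $|S|-n+1$ entries of $v^{\rightarrow}$ are subset sums of $\kf\le|S|-n$ numbers. By Cramer's rule, $\ip{\alpha}{v^{\rightarrow}}=0$ for some nonzero integer vector $\alpha$ with $\|\alpha\|_\infty\le A$.

Now let $\alpha\ne0$ be an integer vector indexed like $v^{\leftarrow}$, with $\|\alpha\|_\infty\le A'$. If only its first coordinate is nonzero, then $|\ip{\alpha}{v^{\leftarrow}}|\ge1$. Otherwise, replace the number $1$ by the sum of one row of $Q$. This writes $\ip{\alpha}{v^{\leftarrow}}$ as $\ip{\alpha'}{Q}$ with $\alpha'$ nontrivial. By Lemma \ref{lem:relations}(i) and a union bound, there is an integer $R$, with $\log R$ a fixed polynomial in $n+m$ and $\log\frac1{\gamma\delta}$, such that with probability at least $1-\delta/2$,
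\begin{equation}\label{eq:norelation}
|\ip{\alpha}{v^{\leftarrow}}|>2|S|A'/R\qquad\text{for all such }\alpha.
\end{equation}

With probability at least $1-\delta/2$, all marginal probabilities are at least $\gamma\delta/(2n^2)$. Polynomially many bits of $P$ then suffice to compute, for each of the two vectors $v$, an integer vector $\hat v$ with $\|\hat v-Rv\|_\infty\le1$. The algorithm applies lattice reduction to the two lattices
\[
\{(\alpha,\ip{\alpha}{\hat v}):\alpha\text{ an integer vector}\}
\]
and outputs the direction that yields the shorter vector.

The forward lattice has rank at most $|S|$ and contains a nonzero vector of length at most $2|S|A$. So the vector found there has length at most $A'$. A nonzero vector of length at most $A'$ in the reverse lattice would give $|\ip{\alpha}{v^{\leftarrow}}|\le(A'+|S|A')/R$, contradicting \eqref{eq:norelation}. The algorithm therefore outputs $X\to Y$. \qed

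\end{document}
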